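\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{rem}{Remark}[section]

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Aout}{A^{\mathrm{o}}_T}
\newcommand{\muout}{\mu^{\mathrm{o}}_T}
\newcommand{\muDR}{\mu_{\mathrm{DR}}}
\newcommand{\DDR}{\Delta_{\mathrm{DR}}}
\newcommand{\DDRmin}{\Delta_{\mathrm{DR},\min}}
\newcommand{\Damin}{\Delta_{a,\min}}
\newcommand{\nmin}{n_{\min}}
\newcommand{\paren}[1]{\left(#1\right)}
\newcommand{\brac}[1]{\left[#1\right]}
\DeclareMathOperator{\Var}{Var}
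\DeclareMathOperator*{\argmax}{argmax}

\title{Elementary Proofs of Distribution-Dependent Rates\\ for Multi-Distribution Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In multi-distribution learning, a learner samples from several distributions in order to find the decision whose worst expected reward is largest. Hanashiro and Jaillet \cite{HJ} established exponentially decaying, gap-dependent guarantees for three strategies: uniform exploration, non-uniform exploration and the optimistic algorithm LCB-DR. We give short proofs of all three theorems, with their original constants, from the scalar inequalities of Hoeffding and Bernstein. For the two non-adaptive strategies, one union bound replaces the empirical process theory, and two of the three variance terms turn out to be unnecessary. For LCB-DR, one counting argument replaces the case analysis: at some point in each round, all indices lie above a fixed level, and this forces the final estimates to be accurate. The argument needs a slightly smaller budget and also closes a rounding gap in the original proof.
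\end{abstract}

\tableofcontents

\section{Introduction}
A decision that serves several populations is often judged by the population it serves worst. \textit{Distributionally robust optimization} formalizes this criterion. Take a decision set $\Ac$, a set $\Uc$ of distributions on a data space $\Xc$ and a reward $r:\Ac\times\Xc\to\Rb$, and write $\mu(a;Q)\coloneqq\Eb_{X\sim Q}[r(a,X)]$. The objective is
\begin{align}
\tag{DR}\label{eq:dr}
\max_{a\in\Ac}\muDR(a),\qquad\text{where}\quad \muDR(a)\coloneqq\min_{Q\in\Uc}\mu(a;Q).
\end{align}
In \textit{multi-distribution learning (MDL)} \cite{BHPQ,HJZ,AHZ}, the set $\Uc$ is finite and its members are known only through samples, which the learner allocates as it sees fit.

Hanashiro and Jaillet \cite{HJ} showed that, on a fixed instance of \eqref{eq:dr}, three natural strategies have errors that decay exponentially, at rates governed by suboptimality gaps. The statements resemble classical results on pure-exploration bandits, but their proofs occupy five appendices. In this work, we derive the same statements from two elementary arguments.

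\subsection{Main results}
The main results of \cite{HJ} are its Theorems 3.1, 3.2 and 4.1, one for each strategy.\footnote{Numbering and all comments on the proofs refer to the arXiv version of \cite{HJ}. Our three theorems carry the same numbers.} We prove all three at full strength.
\begin{enumerate}
\item[(i)] For uniform exploration (Section~\ref{sec:ue}), the original proof bounds the bias of an empirical minimum and then applies McDiarmid's inequality. We apply Hoeffding's inequality to $|\Uc|$ differences of sample means, so no bias arises.

\item[(ii)] For non-uniform exploration (Section~\ref{sec:nue}), the original proof uses symmetrization, Rademacher complexity, the exponential Efron--Stein inequality and self-bounding functions. We repeat (i) with Bernstein's inequality. The resulting bound is stronger, and involves only the simplest of the three original variance quantities.

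\item[(iii)] For LCB-DR (Section~\ref{sec:optimism}), the original proof splits into two cases, according to whether the worst-case distribution is already well sampled. It then bounds the sample counts from above and below through seven intermediate statements. We compare every index with one fixed level. All distributions are treated alike, and there is no need to identify the worst one first.
\end{enumerate}
The only outside results we use are the two textbook inequalities stated in Section~\ref{sec:tools}. Appendices~\ref{app:non-adapt} and~\ref{app:lcb} contain the complete proofs.

\subsection{Related work}
MDL grew out of collaborative PAC learning \cite{BHPQ}, and most of its literature concerns worst-case sample complexity; see \cite{HJZ,AHZ}. The algorithms and guarantees studied here are due to \cite{HJ}, and we are not aware of another proof of them. LCB-DR builds on the UCB-E algorithm of Audibert, Bubeck and Munos \cite{ABM}. The confidence event \eqref{eq:conf} and the constant $36/25$ originate there, and we use them in the form given in \cite{HJ}.

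Both of our arguments adapt ideas from neighboring problems. In robust ranking and selection, Fan, Hong and Zhang \cite[Section 3.2]{FHZ} observed that the error of a static allocation is controlled by a few pairwise comparisons. These involve every distribution for the best decision, but only the worst-case distribution for each other decision. Our union bound \eqref{eq:union} is a variant of their additive bound. Li, Wan and Hong \cite{LWH} study a sequential counterpart, and note that correct selection need not require identifying worst-case distributions.

In thresholding bandits, Tao, Blanco, Peng and Zhou \cite{TBPZ} and Ouhamma, Degenne, Gaillard and Perchet \cite{ODGP} analyze index policies by showing that all indices reach a common level, and that a high index makes an error unlikely. Li, Fan and Hong \cite{LFH} take a related boundary-crossing view of UCB algorithms. We borrow this scheme. What we add is a level suited to LCB-DR, at which the accuracy of the empirical minimum can be read off directly, and a treatment of rounding that preserves the constants of \cite{HJ}.

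\section{Preliminaries}
\noindent\textbf{Notation.} We write $x\vee y$ and $x\wedge y$ for the maximum and minimum of two numbers, and set $x_+\coloneqq x\vee0$. Logarithms are natural. Ties in the algorithms may be broken arbitrarily.

\subsection{Multi-distribution learning}
The following is in force throughout.

\begin{assump}[Finite sets and bounded rewards]
The sizes $l\coloneqq|\Ac|$ and $k\coloneqq|\Uc|$ are finite and at least $2$, and $r$ takes values in $[0,M]$ for some $M>0$.
\end{assump}

At each time $t$, the learner picks $Q_t\in\Uc$ and observes a fresh sample from it. After $T$ samples, it forms an estimate $\muout$ of $\muDR$ and returns $\Aout\in\argmax_{a\in\Ac}\muout(a)$. Fix a maximizer $a^*$ of $\muDR$, and let $\DDR(a)\coloneqq\muDR(a^*)-\muDR(a)$. The \textit{simple regret} is
\begin{align}
\label{eq:regret}
\Eb[\DDR(\Aout)]=\sum_{a:\DDR(a)>0}\DDR(a)\,\Pb(\Aout=a).
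\end{align}

\subsection{Complexity measures}
Let $\DDRmin$ be the least positive value of $\DDR$; if there is none, there is nothing to prove. For each $a\in\Ac$, fix a minimizer $Q_a^*$ of $\mu(a;\cdot)$, and set $\Delta_a(Q)\coloneqq\mu(a;Q)-\muDR(a)$. Section~\ref{sec:optimism} also uses the least positive value $\Damin$ of $\Delta_a$, along with
\begin{align*}
g_a(Q)\coloneqq\Delta_a(Q)\vee\Damin\qquad\text{and}\qquad C_a\coloneqq\frac{\DDR(a)\vee\DDRmin}{\Damin}.
\end{align*}

\subsection{Algorithmic and probabilistic tools}
\label{sec:tools}
We draw all data in advance, as a table of independent variables $X_Q^{(i)}\sim Q$ with $Q\in\Uc$ and $i\geq1$. The $i$th query to $Q$ reveals $X_Q^{(i)}$. Let $n_t(Q)$ count the queries to $Q$ among the first $t$, and put
\begin{align*}
\hat\mu_n(a;Q)\coloneqq\frac1n\sum_{i=1}^n r\big(a,X_Q^{(i)}\big).
\end{align*}
This is defined for every $n\geq1$, whether or not the learner sees that many samples.

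Let $S=\sum_iY_i$ be a finite sum of independent real variables, and let $x>0$. If each $Y_i$ lies in an interval of length $b_i$, then Hoeffding's inequality \cite[Theorem 2]{Hoe} states that
\begin{align}
\tag{H}\label{eq:H}
\Pb(S-\Eb S\geq x)\leq\exp\paren{-\frac{2x^2}{\sum_ib_i^2}}.
\end{align}
If $|Y_i-\Eb Y_i|\leq b$ for all $i$, then Bernstein's inequality \cite[Chapter 2]{BLM} states that
\begin{align}
\tag{B}\label{eq:B}
\Pb(S-\Eb S\geq x)\leq\exp\paren{-\frac{x^2}{2\Var(S)+2bx/3}}.
\end{align}

\section{Non-adaptive strategies}
\label{sec:non-adapt}
A non-adaptive strategy fixes sample sizes $n_Q\geq1$ in advance, with $T=\sum_Qn_Q$, and uses the estimate
\begin{align*}
\muout(a)\coloneqq\min_{Q\in\Uc}\hat\mu_{n_Q}(a;Q).
\end{align*}
Each theorem below has two parts. The first holds for all sample sizes. The second follows from it, and is the result of \cite{HJ}. The proofs are in Appendix~\ref{app:non-adapt}.

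\subsection{Uniform exploration (UE)}
\label{sec:ue}
UE takes $n_Q=n$ for every $Q$, so that $T=nk$.

\begin{thm}[UE regret]
\label{thm:ue}
Under UE, every decision $a$ with $\DDR(a)>0$ satisfies
\begin{align}
\label{eq:ue-arm}
\Pb(\Aout=a)\leq k\exp\paren{-\frac{n\DDR(a)^2}{2M^2}}.
\end{align}
In particular, if $n\geq(8M/\DDRmin)^2\log k$, then
\begin{align}
\label{eq:ue}
\Eb[\DDR(\Aout)]\leq\sum_{a:\DDR(a)>0}\DDR(a)\exp\paren{-\frac{n}{2M^2}\brac{\DDR(a)-8M\sqrt{\frac{\log k}{n}}}^2}.
\end{align}
\end{thm}

The distribution-independent rate of \cite[Corollary 3.1]{HJ} also follows, now with no condition on $n$ or $M$.

\begin{cor}[UE distribution-independent regret]
\label{cor:ue}
Under UE,
\begin{align*}
\Eb[\DDR(\Aout)]\leq M\sqrt{\frac{2k(1+\log(kl))}{T}}.
\end{align*}
\end{cor}

\subsection{Non-uniform exploration (NUE)}
\label{sec:nue}
NUE allows arbitrary sample sizes. Here $\Xc\subset\Rb$, and each $Q$ has mean $\mu_Q$ and finite variance $\sigma_Q^2$. Set
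\begin{align*}
\nmin\coloneqq\min_{Q\in\Uc}n_Q,\qquad
\sigma_T^2\coloneqq\max_{Q\in\Uc}\frac{\sigma_Q^2}{n_Q},\qquad
G_T\coloneqq\frac{32M\log k}{\nmin}+8L\sigma_T\sqrt{2\log k},
\end{align*}
where $L$ is the Lipschitz constant below. The bound of \cite{HJ} contains two further quantities, which can be written as
\begin{align*}
\Sigma_T^2\coloneqq\Eb\brac{\max_{Q\in\Uc}\sum_{i=1}^{n_Q}\frac{(X_Q^{(i)}-\mu_Q)^2}{n_Q^2}},\qquad
V_T\coloneqq\sum_{i=1}^{\max_Qn_Q}\Eb\brac{\max_{Q:n_Q\geq i}\frac{(X_Q^{(i)}-\mu_Q)^2}{n_Q^2}}.
\end{align*}
We use only that they are nonnegative.

\begin{thm}[NUE regret]
\label{thm:nue}
Let every $r(a,\cdot)$ be $L$-Lipschitz. Under NUE, every decision $a$ with $\DDR(a)>0$ satisfies
\begin{align}
\label{eq:nue-arm}
\Pb(\Aout=a)\leq k\exp\paren{-\frac{\DDR(a)^2}{8L^2\sigma_T^2+\frac{4M}{3\nmin}\DDR(a)}}.
\end{align}
In particular, if $\DDRmin\geq G_T$, then $\Eb[\DDR(\Aout)]$ is at most
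\begin{align}
\label{eq:nue}
\sum_{a:\DDR(a)>0}\DDR(a)\exp\paren{-\frac{[\DDR(a)-G_T]^2}{16L^2(2\sigma_T^2+\Sigma_T^2+6V_T)+\frac{2\sqrt6M}{\nmin}[\DDR(a)-G_T]}}.
\end{align}
\end{thm}

\section{Optimism}
\label{sec:optimism}
For the adaptive strategy, we make the same additional assumption as \cite{HJ}.

\begin{assump}[Unit rewards and uniqueness]
\label{assump:unique}
The reward bound is $M=1$. The maximizer $a^*$ is unique, and so is the minimizer $Q_a^*$ for each $a\in\Ac$.
\end{assump}

LCB-DR is given an ordering $a_1,\dots,a_l$ of $\Ac$ and constants $\epsilon_1,\dots,\epsilon_l\geq0$. It queries each distribution once, sets $\bar T_0\coloneqq k$, and then devotes one round to each decision, keeping all earlier samples. Round $j$ runs as follows.
\begin{enumerate}
\item Let $\Uc_j$ consist of those $Q$ with $n_{\bar T_{j-1}}(Q)<\frac{36}{25}\epsilon_jg_{a_j}(Q)^{-2}$, and put
\begin{align*}
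H_j\coloneqq\sum_{Q\in\Uc_j}g_{a_j}(Q)^{-2},\qquad \tilde T_j\coloneqq\sum_{Q\in\Uc_j}n_{\bar T_{j-1}}(Q).
\end{align*}
\item Choose an integer budget
\begin{align}
\label{eq:budget}
T_j\geq\frac{36}{25}\epsilon_jH_j-\tilde T_j=\sum_{Q\in\Uc}\paren{\frac{36\epsilon_j}{25g_{a_j}(Q)^2}-n_{\bar T_{j-1}}(Q)}_+.
\end{align}
The budget may depend on the data, but $\bar T_j\coloneqq\bar T_{j-1}+T_j$ must not exceed a deterministic number $u_j$.
\item Make $T_j$ queries, each to a distribution $Q$ that minimizes the \textit{index} $\hat\mu_n(a_j;Q)-\sqrt{\epsilon_j/n}$, where $n$ is the number of queries made to $Q$ so far.
\item Record $\muout(a_j)\coloneqq\min_{Q\in\Uc}\hat\mu_{n_{\bar T_j}(Q)}(a_j;Q)$.
\end{enumerate}
At time $T\coloneqq\bar T_l$, the algorithm returns a maximizer $\Aout$ of $\muout$.

In \cite{HJ}, the right-hand side of \eqref{eq:budget} has an extra term $k_j$, equal to $|\Uc_j|$ if $Q_{a_j}^*\in\Uc_j$ and to $0$ otherwise. Every budget allowed there is therefore allowed here.

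\begin{thm}[LCB-DR error probability]
\label{thm:lcb}
If Assumption~\ref{assump:unique} holds, then the output of LCB-DR satisfies
\begin{align*}
\Pb(\Aout\neq a^*)\leq2k\sum_{j=1}^lu_j\exp\paren{-\frac{2(C_{a_j}^2\wedge1)\epsilon_j}{25}}.
\end{align*}
\end{thm}

The proof is in Appendix~\ref{app:lcb}. In the round for decision $a$, it considers the level $\theta=\muDR(a)-\Damin$. The budget suffices to bring all indices up to $\theta$ simultaneously. From then on, each difference $\mu(a;Q)-\theta$ is estimated within a factor of $1\pm(C_a\wedge1)/4$, and hence so is the smallest of them.

\begin{rem}[Rounding]
The targets in \eqref{eq:budget} need not be integers, so a distribution may overshoot its target and consume budget meant for another. The term $k_j$ pays for this when $Q_{a_j}^*\in\Uc_j$. In the other case, the proof in \cite{HJ} does not account for it, and the deterministic Theorem D.1 of that paper can fail (Appendix~\ref{app:rounding}). We round the targets down and check that the stated error probability covers the cost.
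\end{rem}

\section{Discussion}
Both arguments avoid studying the empirical minimum as a random variable in its own right. Without adaptivity, a wrong decision implies that one of $k$ ordinary sums has deviated from its mean. With adaptivity, all the empirical means have the same relative accuracy when measured from a suitable level, and relative accuracy passes to the minimum.

Our changes concern the analysis. As in \cite{HJ}, the budget of LCB-DR depends on unknown gaps, and the theorem does not cover the variant that estimates them online.

\begin{thebibliography}{99}

\bibitem{ABM} J.-Y. Audibert, S. Bubeck and R. Munos. Best arm identification in multi-armed bandits. In \textit{Conference on Learning Theory}, 2010.

\bibitem{AHZ} P. Awasthi, N. Haghtalab and E. Zhao. Open problem: The sample complexity of multi-distribution learning for VC classes. In \textit{Conference on Learning Theory}, PMLR 195:5943--5949, 2023.

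\bibitem{BHPQ} A. Blum, N. Haghtalab, A. D. Procaccia and M. Qiao. Collaborative PAC learning. In \textit{Advances in Neural Information Processing Systems 30}, 2017.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \textit{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem{FHZ} W. Fan, L. J. Hong and X. Zhang. Distributionally robust selection of the best. \textit{Management Science}, 66(1):190--208, 2020. arXiv:1903.05828.

\bibitem{HJZ} N. Haghtalab, M. Jordan and E. Zhao. On-demand sampling: Learning optimally from multiple distributions. In \textit{Advances in Neural Information Processing Systems 35}, 2022.

\bibitem{HJ} R. Hanashiro and P. Jaillet. Distribution-dependent rates for multi-distribution learning. In \textit{Algorithmic Learning Theory}, PMLR 313:1--52, 2026. arXiv:2312.13130.

\bibitem{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random variables. \textit{Journal of the American Statistical Association}, 58(301):13--30, 1963.

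\bibitem{LFH} Z. Li, W. Fan and L. J. Hong. UCB for large-scale pure exploration: Beyond sub-Gaussianity. arXiv:2511.22273, 2025.

\bibitem{LWH} Z. Li, Y. Wan and L. J. Hong. Sequential additivity in distributionally robust ranking and selection. arXiv:2509.06147, 2025.

\bibitem{ODGP} R. Ouhamma, R. Degenne, P. Gaillard and V. Perchet. Online sign identification: Minimization of the number of errors in thresholding bandits. In \textit{Advances in Neural Information Processing Systems 34}, 2021. arXiv:2110.09133.

\bibitem{TBPZ} C. Tao, S. Blanco, J. Peng and Y. Zhou. Thresholding bandit with optimal aggregate regret. In \textit{Advances in Neural Information Processing Systems 32}, 2019. arXiv:1905.11046.

\end{thebibliography}

\appendix
\counterwithin{equation}{section}

\section{Proofs of Section~\ref{sec:non-adapt}}
\label{app:non-adapt}
Fix a decision $a$ with $\Delta\coloneqq\DDR(a)>0$, write $P\coloneqq Q_a^*$, and define
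\begin{align*}
S_Q\coloneqq\hat\mu_{n_P}(a;P)-\hat\mu_{n_Q}(a^*;Q),\qquad Q\in\Uc.
\end{align*}
If $\Aout=a$, then $\hat\mu_{n_P}(a;P)\geq\muout(a)\geq\muout(a^*)$, so $S_Q\geq0$ for some $Q$. Since $\Eb S_Q=\muDR(a)-\mu(a^*;Q)\leq-\Delta$, we obtain
\begin{align}
\label{eq:union}
\Pb(\Aout=a)\leq\sum_{Q\in\Uc}\Pb(S_Q-\Eb S_Q\geq\Delta).
\end{align}
Each $S_Q$ is a sum of independent terms, one per data point:
\begin{itemize}
\item For $Q\neq P$, there are $n_P$ terms $r(a,X_P^{(i)})/n_P$ and $n_Q$ terms $-r(a^*,X_Q^{(i)})/n_Q$. Each lies in an interval of length $M/\nmin$.
\item For $Q=P$, there are $n_P$ terms $[r(a,X_P^{(i)})-r(a^*,X_P^{(i)})]/n_P$. Each lies in an interval of length $2M/\nmin$.
\end{itemize}
To match the form of the bounds in \cite{HJ}, we will move the factor $k$ into the exponent.

\begin{lem}[Absorbing the union bound]
\label{lem:absorb}
If $v>0$, $b\geq0$ and $x\geq G\geq b\log k+\sqrt{v\log k}$, then
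\begin{align*}
k\exp\paren{-\frac{x^2}{v+bx}}\leq\exp\paren{-\frac{(x-G)^2}{v+b(x-G)}}.
\end{align*}
\end{lem}

\begin{proof}
The function $\psi(y)\coloneqq y/(v+by)$ is increasing on $[0,\infty)$, so $x\psi(x)\geq G\psi(G)+(x-G)\psi(x-G)$. Moreover, $G(G-b\log k)\geq v\log k$, which rearranges to $G\psi(G)\geq\log k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ue}}
Under UE, the squared interval lengths for $S_Q$ sum to at most $4M^2/n$. Thus \eqref{eq:union} and \eqref{eq:H} give \eqref{eq:ue-arm}. Now apply Lemma~\ref{lem:absorb} with $x=\Delta$, $v=2M^2/n$, $b=0$ and $G=8M\sqrt{(\log k)/n}$; the condition on $n$ ensures that $\Delta\geq G$. Substituting into \eqref{eq:regret} gives \eqref{eq:ue}. \qed

\subsection{Proof of Corollary~\ref{cor:ue}}
Summing \eqref{eq:ue-arm} over the decisions with $\DDR(a)^2>y$ and integrating over $y$, we get
\begin{align*}
\big(\Eb[\DDR(\Aout)]\big)^2\leq\Eb[\DDR(\Aout)^2]\leq\int_0^\infty\paren{1\wedge kl\,e^{-ny/(2M^2)}}dy=\frac{2M^2}{n}(1+\log(kl)).
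\end{align*}
It remains to substitute $n=T/k$. \qed

\subsection{Proof of Theorem~\ref{thm:nue}}
If $L\sigma_T=0$, the empirical means are exact and the regret is zero, so assume otherwise. For a $\lambda$-Lipschitz function $f$ and independent copies $X,X'$,
\begin{align*}
\Var f(X)=\tfrac12\Eb\big[(f(X)-f(X'))^2\big]\leq\tfrac12\lambda^2\,\Eb\big[(X-X')^2\big]=\lambda^2\Var X.
\end{align*}
Applying this to each term of $S_Q$ gives $\Var S_Q\leq2L^2\sigma_T^2$ for $Q\neq P$, and $\Var S_P\leq4L^2\sigma_T^2$. Every term is within $2M/\nmin$ of its mean, so \eqref{eq:union} and \eqref{eq:B} give \eqref{eq:nue-arm}.

Now take $v=8L^2\sigma_T^2$ and $b=4M/(3\nmin)$. Then $G_T=24b\log k+4\sqrt{v\log k}$, so Lemma~\ref{lem:absorb} applies with $x=\Delta$ and $G=G_T$. Since $v\leq16L^2(2\sigma_T^2+\Sigma_T^2+6V_T)$ and $b\leq2\sqrt6M/\nmin$, substituting into \eqref{eq:regret} gives \eqref{eq:nue}. \qed

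\section{Proof of Theorem~\ref{thm:lcb}}
\label{app:lcb}
Fix a round $j$, and abbreviate
\begin{align*}
a\coloneqq a_j,\quad u\coloneqq u_j,\quad \delta\coloneqq\Damin,\quad c\coloneqq C_a\wedge1,\quad s\coloneqq\sqrt{\epsilon_j}/5,\quad p\coloneqq e^{-2c^2s^2}.
\end{align*}
The $j$th term of the claimed bound is $2kup$. We may assume that it is less than $1$, since the theorem is trivial otherwise. As $u\geq k\geq2$, this gives $p<1/8$, and hence $s>1$. We will show that, with probability at least $1-2kup$,
\begin{align}
\label{eq:goal}
|\muout(a)-\muDR(a)|<c\delta/4.
\end{align}
Define the level $\theta\coloneqq\muDR(a)-\delta$. For each $Q$, define the height of its mean above this level, its target count, and its index after $n$ queries:
\begin{align*}
d_Q\coloneqq\mu(a;Q)-\theta,\qquad
N_Q\coloneqq\left\lfloor\frac{36s^2}{g_a(Q)^2}\right\rfloor,\qquad
I_n(Q)\coloneqq\hat\mu_n(a;Q)-\frac{5s}{\sqrt n}.
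\end{align*}
Since $d_Q=\Delta_a(Q)+\delta$, we have $d_Q\geq g_a(Q)$ and $\min_Qd_Q=\delta$.

\subsection{Concentration inequality}
Let $E$ be the event that, for every $Q\in\Uc$,
\begin{align}
|\hat\mu_n(a;Q)-\mu(a;Q)|&<\frac{cs}{\sqrt n}\quad\text{for all }1\leq n\leq u-1,\label{eq:conf}\\
I_{N_Q}(Q)&\geq\theta.\label{eq:target}
\end{align}
This event concerns only the table of samples, so the learner's earlier choices play no role in its probability. By \eqref{eq:H}, the inequality in \eqref{eq:conf} fails with probability at most $2p$ for each pair $(Q,n)$. For \eqref{eq:target}, the bound $g_a(Q)\leq1$ gives $N_Q\geq1$ and
\begin{align*}
d_Q\sqrt{N_Q}\geq g_a(Q)\sqrt{N_Q}\geq\sqrt{36s^2-1}\geq6s-\frac1{6s}.
\end{align*}
A failure of \eqref{eq:target} therefore requires
\begin{align*}
\sqrt{N_Q}\,\big(\mu(a;Q)-\hat\mu_{N_Q}(a;Q)\big)>d_Q\sqrt{N_Q}-5s\geq s-\frac1{6s}>0.
\end{align*}
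By \eqref{eq:H}, this has probability at most $e^{-2(s-1/(6s))^2}\leq e^{2/3}e^{-2s^2}\leq2p$. Altogether,
\begin{align*}
\Pb(E^{\mathsf c})\leq k\,[2(u-1)p+2p]=2kup.
\end{align*}
We work on $E$ for the rest of the round. Every count in this round is at most $u-1$, because some other distribution has been queried as well. Thus \eqref{eq:conf} applies to all of them.

\subsection{All indices reach the level}
We claim that, at some time $t\in\{\bar T_{j-1},\dots,\bar T_j\}$,
\begin{align}
\label{eq:level}
I_{n_t(Q)}(Q)\geq\theta\quad\text{for all }Q\in\Uc.
\end{align}
First, a distribution whose count $n$ is at least $N_Q$ has index at least $\theta$. For $n=N_Q$, this is \eqref{eq:target}. For $n>N_Q$, we have $6s/\sqrt n<g_a(Q)\leq d_Q$, so \eqref{eq:conf} gives $I_n(Q)>\mu(a;Q)-6s/\sqrt n>\theta$.

Now consider the total shortfall $\sum_Q(N_Q-n_t(Q))_+$. By \eqref{eq:budget}, it is at most $T_j$ when the round starts. Whenever \eqref{eq:level} fails, the next query goes to a distribution with index below $\theta$, hence with count below $N_Q$, and the shortfall drops by one. So either \eqref{eq:level} holds before one of the $T_j$ queries, or the shortfall is zero at time $\bar T_j$, in which case \eqref{eq:level} holds then.

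\subsection{LCB-DR correctness}
Take a time $t$ satisfying \eqref{eq:level}. For every $Q$, \eqref{eq:conf} yields
\begin{align*}
\theta\leq I_{n_t(Q)}(Q)<\mu(a;Q)-\frac{4s}{\sqrt{n_t(Q)}},\qquad\text{that is,}\qquad\frac{s}{\sqrt{n_t(Q)}}<\frac{d_Q}4.
\end{align*}
Counts never decrease, so \eqref{eq:conf} places the empirical mean at the end of the round within $cd_Q/4$ of $\mu(a;Q)=\theta+d_Q$:
\begin{align*}
\paren{1-\frac c4}d_Q<\hat\mu_{n_{\bar T_j}(Q)}(a;Q)-\theta<\paren{1+\frac c4}d_Q.
\end{align*}
Minimizing all three expressions over $Q$ gives $(1-c/4)\delta<\muout(a)-\theta<(1+c/4)\delta$, which is \eqref{eq:goal}.

Finally, take a union bound over the rounds. Outside an event whose probability is at most the bound in the theorem, every $a\in\Ac$ satisfies
\begin{align*}
|\muout(a)-\muDR(a)|<\frac{C_a\Damin}{4}=\frac{\DDR(a)\vee\DDRmin}{4}.
\end{align*}
For each $a\neq a^*$, it follows that $\muout(a^*)-\muout(a)>\DDR(a)-\DDR(a)/4-\DDRmin/4>0$. Hence $\Aout=a^*$. \qed

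\section{The role of rounding}
\label{app:rounding}
This appendix is not used in the proofs; it explains the presence of \eqref{eq:target}. Theorem D.1 of \cite{HJ} considers a single round with parameter $\epsilon$ and arbitrary initial counts. It asserts that, if every empirical mean of $n$ samples is within $\frac15\sqrt{\epsilon/n}$ of its expectation and the budget condition holds, then the worst-case distribution $Q^*$ ends with the least empirical mean.

Take $\epsilon=25$ and $K=10^{12}$, and start from the following state.
\begin{center}
\begin{tabular}{lcccc}
\hline
Distribution & Mean & Count & Empirical mean & Index\\
\hline
$Q^*$ & $0.1$ & $10^{12}$ & $0.1$ & $0.099995$\\
$Q'$ & $0.10001$ & $10^8$ & $0.09999$ & $0.09949$\\
each of $K$ others & $0.1+6/\sqrt{100.5}\approx0.6985$ & $100$ & $0.599$ & $0.099$\\
\hline
\end{tabular}
\end{center}
Let every later reward equal its mean, so that all deviations remain below $1/\sqrt n$. The unrounded targets are $3.6\cdot10^{11}$ for $Q^*$ and $Q'$, and $100.5$ for the others. Since $Q^*$ already exceeds its target, the term $k_j$ vanishes. The required budget is then less than $K/2+3.6\cdot10^{11}$, so a budget of $K$ is allowed.

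Before each of the $K$ queries, at least one of the $K$ other distributions is untouched, and it has a smaller index than $Q'$. Thus $Q'$ is never queried, and it ends with a smaller empirical mean than $Q^*$. This contradicts only the intermediate statement: the error bound of \cite{HJ} is correct, by Theorem~\ref{thm:lcb}.

\end{document}
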